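# Tracking a Moving Eigenvector: Windows and Exact Limits in a Gaussian One-Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potters, Bouchaud and Laloux measured the market eigenvector with an exponential moving average and found signs that it really moves. We ask how well a moving eigenvector can be followed. Our setting is a Gaussian one-factor model with $N\to\infty$ assets and a factor of fixed, known strength. The exposures are independent stationary Gaussian processes with a known, continuous, integrable autocorrelation, on a time scale proportional to $N$. We obtain (a) a closed formula for the best overlap with today's eigenvector that any function of the whole past can reach, (b) a spectral estimator that approaches this limit as its horizon grows, and (c) the exact threshold for estimators computed from one windowed covariance matrix, with any fixed window profile and any cleaning. The window threshold is always strictly worse. For Ornstein–Uhlenbeck motion, windows fail at $3/4$ of the critical speed. For other motions, every window gives overlap zero while the best overlap is arbitrarily close to one.

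## I. A moving factor: basic results

Consider $N$ assets driven by one common factor, with exposures that change in time. We count time backwards, so that $t=0$ is today and $t\ge1$ is the past. The vector of returns is
$$r_t=b\,\phi_t\beta_t+\varepsilon_t,\qquad b^2=\gamma/N,\qquad \beta_t=\beta(t/N). \tag{1}$$
The factor returns $\phi_t$ and the entries of the $\varepsilon_t$ are independent standard Gaussians. Independently of them, the $N$ coordinates of $\beta(s)$ are independent centred stationary Gaussian processes with autocorrelation $\rho$. Given $\beta$, the covariance matrix $\mathbf C_t=1+b^2\beta_t\beta_t^T$ has one eigenvalue close to $1+\gamma$, with eigenvector along $\beta_t$.

Throughout, $\gamma>0$ and $\rho$ are known and fixed as $N\to\infty$. The function $\rho$ is continuous and integrable, with $\rho(0)=1$. We write $S\ge0$ for its Fourier transform and $\int_\omega$ for $\int_{\mathbb R}d\omega/2\pi$. The main example is Ornstein–Uhlenbeck (OU) motion with speed $\kappa$, for which $\rho(s)=e^{-\kappa|s|}$.

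The usual way to follow $\beta_t$ is to diagonalise a windowed covariance matrix,
$$\mathbf E=\frac1N\sum_{t\ge1}w(t/N)\,r_tr_t^T. \tag{2}$$
By a *window* we mean a fixed piecewise continuous function $w\ge0$ on $[0,\infty)$, dominated by a bounded decreasing integrable function. We also require that $\{w>0\}$ be a finite union of intervals of positive total length. The exponential moving average of [1] corresponds to $w(s)=qe^{-qs}$.

The *overlap* of a unit vector $\psi$ is $\mathbb E(\psi\cdot\beta_0)^2/N$. Asymptotically, it is the mean squared cosine of the angle between $\psi$ and today's eigenvector. Two quantities are to be compared:

- $c_N$, the largest overlap of any function of the whole past $(r_t)_{t\ge1}$;
- $c_N(w)$, the largest overlap of any function of the matrix $\mathbf E$. This covers its top eigenvector and the output of any cleaning scheme.

Set $h(x)=x-\log(1+x)$, an increasing function on $[0,\infty)$.

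**Theorem 1.** *In model (1), $c_N$ converges to the number $c_*\in[0,1)$ defined by*
$$h(\gamma c_*)=\max_{0\le x<1}\Phi(x),\qquad \Phi(x)=x+\log(1-x)+\int_\omega h(\gamma xS). \tag{3}$$
*One has $c_*>0$ if and only if $\gamma^2\int_{\mathbb R}\rho^2>1$.*

For OU motion the last term of $\Phi$ is $\gamma x+\kappa-\sqrt{\kappa^2+2\kappa\gamma x}$, and tracking is possible exactly when $\kappa<\gamma^2$. Expanding (3) gives $1-c_*\sim\sqrt{2\kappa(1+\gamma)}/\gamma$ as $\kappa\to0$. At the threshold, $c_*$ vanishes like $(\gamma^2-\kappa)^{3/2}$, whereas the overlap in the static transition [2] vanishes linearly.

To approach $c_*$, one should weight *pairs* of dates. Fix an integer horizon $L$ and put $T=LN$. Let $\rho_L$ be the operator with kernel $\rho(s-s')$ on $L^2[0,L]$, and let $\Gamma$ be the continuous kernel of $\rho_L(1+\gamma\rho_L)^{-1}$. Define
$$H_{tt'}=\Gamma\Big(\frac tN,\frac{t'}N\Big)\frac{r_t\cdot r_{t'}}N,\qquad \hat\beta=\sum_{t=1}^T\Gamma\Big(0,\frac tN\Big)\hat\phi_t\,r_t, \tag{4}$$
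where $\hat\phi$ is a top eigenvector of the $T\times T$ matrix $H$.

**Theorem 2.** *Suppose $\gamma^2\int\rho^2>1$. For every large $L$, the squared cosine of the angle between $\hat\beta$ and $\beta_0$ converges in probability to a constant as $N\to\infty$. This constant tends to $c_*$ as $L\to\infty$.*

Windows are governed by a different functional of $\rho$:
$$W=\sup\Big\{\int_{\mathbb R} f^4:\ \hat f=\sqrt S\,\hat e,\ \ e\text{ real},\ \int_{\mathbb R} e^2=1\Big\}.$$

**Theorem 3.** *If $\gamma^2W<1$, then $c_N(w)\to0$ for every window $w$. If $\gamma^2W>1$, then $\liminf c_N(w)>0$ for some window $w$.*

**Theorem 4.**

*(a) For every $\rho$ as above, $W\le\frac4{3\sqrt3}\int\rho^2$. Equality holds when $\rho$ is a Gaussian function.*

*(b) For OU motion, $W=\frac34\int\rho^2$. Hence for $\frac34\gamma^2<\kappa<\gamma^2$ one has $c_*>0$, although $c_N(w)\to0$ for every window.*

*(c) For all $\gamma,\eta>0$ there is a $\rho$ for which $c_*>1-\eta$ and $c_N(w)\to0$ for every window.*

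The analysis of [1], continued in [3], describes the apparent motion of eigenvectors when the true matrix is constant, so that real motion can be recognised. For a true matrix that drifts adversarially, Bienstock et al. [4] find minimax tracking rates up to logarithmic factors. These rates do not determine a threshold or a limiting overlap.

The closest exact results concern finitely many correlated spikes. If $\beta$ is replaced by a step function on a finite horizon, (1) belongs to the class whose mutual information was computed in [5]. Our equation (13) is a continuum form of the stationarity condition of that formula. Optimal spectral methods for related models with finitely many views are given in [6], and a threshold of the same type as $\gamma^2\int\rho^2=1$ was predicted for dynamic networks in [7]. To our knowledge, the new results here are the closed formula for the end point of an infinite record, its attainment by (4), and Theorems 3 and 4. The proofs do not use [5–7].

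## II. A bound on the noise

Let $\mathcal H=L^2(\mathbb R)$. Let $u_0\in\mathcal H$ have Fourier transform $\sqrt S$, and let $u(s)$ be its translate by $s$. Then $u$ is continuous and $u(s)\cdot u(s')=\rho(s-s')$. Take $N$ independent white noises, and write $Vx\in\mathbb R^N$ for their integrals against $x\in\mathcal H$. We may assume that $\beta(s)=Vu(s)$.

We abbreviate $u_t=u(t/N)$, and likewise for other functions of time. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For a function (or a measure) $a$, put
$$A_a=\gamma\int a(s)\,u(s)u(s)^T\,ds,$$
the integral being over the domain of $a$. Since $W=\sup_{|e|=1}\int(e\cdot u(s))^4ds$, Cauchy–Schwarz gives, also for complex $a$,
$$\|A_a\|\le\|A_{|a|}\|\le\gamma\sqrt W\,\Big(\int|a|^2\Big)^{1/2}. \tag{5}$$
We also use the following elementary bound, where $X$ is the matrix with columns $x_t$:
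$$\Big\|\sum_t\varphi_t\,x_ty_t^T\Big\|_2\le\|X\|\,|\varphi|\,\max_t|y_t|. \tag{6}$$

Our control of the noise comes from Slepian's inequality in the form used by Gordon [8]. A related comparison gives spectral edge bounds in [9]. In the next lemma $u$ may be any continuous map from $[0,L]$ to a separable Hilbert space $\mathcal H$, and $T=\lfloor LN\rfloor$.

**Lemma 1.** *Let $\sigma>0$ be continuous on $[0,L]$, and let $\Sigma$ be a bounded positive operator with bounded inverse. Let $\xi\in\mathbb R^T$ and $\Xi:\mathcal H\to\mathbb R^N$ be independent of the $\varepsilon_t$, with $|\xi|^2+\|\Xi\|_2^2=O_P(N)$. For each $C$, uniformly over $|\varphi|^2+\|\Psi\|_2^2\le CN$,*
$$\begin{aligned}2b\sum_t\varphi_t\,\varepsilon_t\cdot\Psi u_t+2\xi\cdot\varphi+2\,\mathrm{Tr}\,\Xi^T\Psi\le{}&\sum_t(\sigma_t^{-1}+\gamma u_t^T\Sigma u_t)\varphi_t^2+\mathrm{Tr}\,\Psi(\Sigma^{-1}+A_\sigma)\Psi^T\\&+\sum_t\sigma_t\xi_t^2+\mathrm{Tr}\,\Xi\Sigma\Xi^T+o_P(N).\end{aligned}$$

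*Proof.* The matrix with columns $\varepsilon_t$ has norm $O_P(\sqrt N)$. By (6), replacing $u$ with a close step function changes both sides by an arbitrarily small multiple of $N$. So assume that $u=u_{(k)}$ on the $k$th of finitely many intervals. Let $\varphi_{(k)}$ and $Z_k$ be the corresponding blocks of $\varphi$ and of the noise matrix, and put $\psi_k=\Psi u_{(k)}$.

With independent standard Gaussian $g_k,g_k',g_k''$, compare the two processes
$$\sum_k\big(\psi_k^TZ_k\varphi_{(k)}+g_k''|\psi_k||\varphi_{(k)}|\big),\qquad \sum_k\big(|\varphi_{(k)}|\,g_k\cdot\psi_k+|\psi_k|\,g_k'\cdot\varphi_{(k)}\big).$$
Their variances agree. The covariance of the first exceeds that of the second by a sum of terms $(|\psi||\tilde\psi|-\psi\cdot\tilde\psi)(|\varphi||\tilde\varphi|-\varphi\cdot\tilde\varphi)\ge0$. The $g_k''$ terms, multiplied by $b$, are $O_P(\sqrt N)$. By Slepian's inequality, conditionally on $\xi$ and $\Xi$, it suffices to prove the bound with the second process in place of $\sum_t\varphi_t\varepsilon_t\cdot\Psi u_t$.

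The left side then equals $2\xi'\cdot\varphi+2\,\mathrm{Tr}\,\Xi'^T\Psi$, where
$$\xi'_{(k)}=\xi_{(k)}+b|\psi_k|g_k',\qquad \Xi'=\Xi+b\sum_k|\varphi_{(k)}|\,g_ku_{(k)}^T.$$
It is at most $\sum_t(\varphi_t^2/\sigma_t+\sigma_t\xi_t'^2)+\mathrm{Tr}\,\Psi\Sigma^{-1}\Psi^T+\mathrm{Tr}\,\Xi'\Sigma\Xi'^T$. Now $\xi'$ and $\Xi'$ depend on $(\varphi,\Psi)$ only through the finitely many bounded numbers $b|\psi_k|$ and $b|\varphi_{(k)}|$. The law of large numbers therefore gives, uniformly,
$$\sum_t\sigma_t\xi_t'^2=\sum_t\sigma_t\xi_t^2+\mathrm{Tr}\,\Psi A_\sigma\Psi^T+o_P(N),$$
$$\mathrm{Tr}\,\Xi'\Sigma\Xi'^T=\mathrm{Tr}\,\Xi\Sigma\Xi^T+\gamma\sum_t\varphi_t^2\,u_t^T\Sigma u_t+o_P(N).\qquad\square$$

## III. Windowed matrices and their cleaning

This section proves Theorem 3. Let $(\lambda_j,\psi_j)$ be the eigenpairs of $\mathbf E$, and consider the measure
$$\mu_N=\frac1N\sum_j(\psi_j\cdot\beta_0)^2\,\delta_{\lambda_j}.$$
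The quantity $c_N(w)$ is the expected top eigenvalue of $\mathbb E[\beta_0\beta_0^T\mid\mathbf E]/N$. The joint law of $(\mathbf E,\beta_0)$ is rotation invariant. This conditional expectation therefore commutes with all orthogonal maps that fix $\mathbf E$, so it is scalar on each eigenspace. Hence
$$c_N(w)\le\mathbb E\max_j\frac{\mu_N(\{\lambda_j\})}{\text{multiplicity of }\lambda_j}. \tag{7}$$
We must therefore find the atoms of the limit of $\mu_N$.

**The resolvent.** Let $\mathbf G=(z-\mathbf E)^{-1}$ with $\Im z>0$. The signal in (1) and the far tail of $w$ change $\mathbf E$ by a matrix of arbitrarily small normalised trace norm. The Marčenko–Pastur theorem [10] thus gives $N^{-1}\mathrm{Tr}\,\mathbf G\to g=g(z)$ in probability, where $\Im g<0$ and
$$z=B(g),\qquad B(x)=\frac1x+\int\frac{w}{1-xw}\,ds. \tag{8}$$
Put $a=gw/(1-gw)$. The imaginary part of (8) reads $\Im z=|\Im g|\,|g|^{-2}(1-\int|a|^2)$. So, for every window and every $z$,
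$$\int|a|^2<1. \tag{9}$$

Let $\mathbf G_t$ be the resolvent with date $t$ removed. For unit vectors $x,y$ depending only on $\beta$, the Sherman–Morrison formula gives
$$z\,x^T\mathbf Gy=x^Ty+\frac1N\sum_tw_t\frac{(x\cdot r_t)(r_t^T\mathbf G_ty)}{1-w_t\,r_t^T\mathbf G_tr_t/N}.$$
The denominators, and also $1-gw_t$, have modulus at least $\Im z/|z|$. Moreover $r_t^T\mathbf G_tr_t/N\to g$ in mean square, uniformly in $t$. Given $\beta$, the numerator has mean $x^T\mathbf C_t\mathbb E[\mathbf G_t\mid\beta]y$ and root mean square $O(\|\mathbf C_t\|)$. Also given $\beta$, the difference $x^T(\mathbf G-\mathbf G_t)y$ has root mean square $O(w_t\|\mathbf C_t\|/N)$. Together with (8), these estimates yield
$$\big\|(1-\hat A)\,\mathbb E[\mathbf G\mid\beta]-g\big\|\to0\ \text{ in probability},\qquad \hat A=\frac\gamma{N^2}\sum_ta_t\beta_t\beta_t^T.$$
By the Efron–Stein inequality, they also show that $x^T\mathbf Gy$ has conditional variance $O_P(1/N)$.

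For fixed $y$ in the complexification of $\mathcal H$, we have $\beta_t\cdot Vy/N-u_t\cdot y\to0$ in mean square, uniformly in $t$. Thus $\hat AVy=VA_ay+o_P(\sqrt N)$. Taking $y=(1-A_a)^{-1}u_0$, we find that, wherever $\|A_a\|<1$,
$$\frac1N\beta_0^T\mathbf G\beta_0\ \longrightarrow\ G_\mu(z)=g\;u_0^T(1-A_a)^{-1}u_0. \tag{10}$$
This covers large $\Im z$. So $\mu_N$ converges weakly, in probability, to a deterministic probability measure $\mu$ with Stieltjes transform $G_\mu$.

**Below the threshold.** Suppose $\gamma^2W<1$. By (5) and (9), $\|A_a\|\le\gamma\sqrt W<1$ in the whole upper half plane, and therefore $|G_\mu|\le C|g|$.

Suppose $\mu$ has an atom at $\lambda$. Then $|g(\lambda+i\eta)|\to\infty$ as $\eta\downarrow0$. With $J=\{w>0\}$, this gives $a\to-1_J$ pointwise. By (9), $|J|\le1$ and the convergence is also weak in $L^2$. Equation (8) can be written as $z=1/g+\int w(1+a)$, which forces $\lambda=0$. It can also be written as $zg=1+\int a$, which gives
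$$\mu(\{0\})=(1-|J|)\,u_0^T(1+A_{1_J})^{-1}u_0. \tag{11}$$
If $|J|\ge1$, then $\mu$ has no atom. The largest atom of $\mu_N$ then tends to zero, and so does (7).

If $|J|<1$, the kernel of $\mathbf E$ has dimension of order $N$. Hence $|g(i\eta)|\to\infty$, and (11) holds. We claim that the kernel carries this whole atom, that is, $\mu_N(\{0\})\to\mu(\{0\})$. Both sides depend only on $J$, so we may take $w=1_J$. It then suffices to show that the nonzero eigenvalues stay away from zero.

Choose a finite-dimensional subspace $\mathcal H'$ that nearly contains $u(J)$, and project the returns onto $(V\mathcal H')^\perp$. The projected signal matrix has norm at most $\delta\sqrt N$, with $\delta$ as small as we wish. The projected noise matrix has least singular value $(1-\sqrt{|J|}+o_P(1))\sqrt N$. This proves the claim.

So the restriction of $\mu_N$ to $(0,\infty)$ has an atomless limit, while the kernel contributes $O(1/N)$ to (7). Again $c_N(w)\to0$. In particular, the best possible cleaning $\mathbb E[\mathbf C_0\mid\mathbf E]$ tends to the identity in operator norm.

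**Above the threshold.** Suppose $\gamma^2W>1$. Take a translated near-maximiser $f$ in the definition of $W$, and let $a$ be a multiple of $f^2$ plus a small constant. This gives a continuous $a>0$ on some interval $[0,\ell]$, with $\int a^2<1$ and $\|A_a\|>1$.

The function $\lambda(s)=\|A_{a1_{[s,\ell]}}\|$ is Lipschitz and decreases to $0$. So at some $s$ we have $\lambda(s)>1$ and $\lambda'(s)<0$. A corresponding top unit eigenvector $e$ satisfies
$$\lambda(s+\delta)\ge\lambda(s)-\gamma\int_s^{s+\delta}a\,(e\cdot u)^2,$$
and therefore $e\cdot u(s)\ne0$. Shift $s$ to the origin and divide $a$ by $\lambda(s)$. We now have
$$\int a^2<1,\qquad \|A_a\|=1,\qquad A_ae=e,\qquad e\cdot u_0\neq0. \tag{12}$$

Choose the window $w=a/(1+a)$. The same kind of substitution gives the optimal preprocessing in phase retrieval [11]. Put $a_x=xw/(1-xw)$, so that $a_1=a$. Then $B'(x)=-(1-\int a_x^2)/x^2$ is negative on $(0,x_1]$ for some $x_1>1$ with $x_1\max w<1$.

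Apply Lemma 1 with $\mathcal H=\mathbb R$, $\gamma=1$, $u=\sqrt w$, $\Sigma=x_1$, $\sigma=1/(1-x_1w)$ and $\xi=\Xi=0$. It shows that the matrix (2) built from the noise alone has norm at most $B(x_1)+o_P(1)$. The signal matrix, with columns $\sqrt{w_t/N}\,b\phi_t\beta_t$, has bounded Hilbert–Schmidt norm. By Weyl's inequality there is a constant $k$ such that, with probability tending to one, at most $k$ eigenvalues of $\mathbf E$ exceed $\frac12(B(x_1)+B(1))$.

By analytic continuation from infinity, $g(B(x))=x$ for $0<x<x_1$. For $x<1$ we have $\|A_{a_x}\|\le x$, so (10) extends analytically, with real values, across $(B(1),\infty)$. As $x\uparrow1$, Cauchy–Schwarz and (12) give
$$G_\mu(B(x))\ge\frac{x\,(e\cdot u_0)^2}{1-e^TA_{a_x}e}\ge\frac{\text{const}}{1-x}.$$
Thus $\mu$ has an atom at $B(1)$. One of the top $k$ eigenvectors has overlap at least $\mu(\{B(1)\})/k-o(1)$. This proves Theorem 3. $\square$

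## IV. How much windows lose

We now prove Theorem 4, using Theorem 1 for the statements about $c_*$.

(a) Babenko's sharp Hausdorff–Young inequality [12] states that
$$\int f^4\le\frac4{3\sqrt3}\Big(\int_\omega|\hat f|^{4/3}\Big)^3,$$
with equality for Gaussians. By Hölder's inequality,
$$\Big(\int_\omega S^{2/3}|\hat e|^{4/3}\Big)^3\le\int_\omega S^2=\int\rho^2,$$
with equality for $\hat e\propto S$. When $S$ is Gaussian, this choice gives equality in both steps.

(b) Here $S=2\kappa/(\kappa^2+\omega^2)$, so the constraint on $f$ is $\int f'^2+\kappa^2\int f^2=2\kappa$. Sz.-Nagy's inequality [13] states that
$$\int f^4\le3^{-1/2}\Big(\int f'^2\Big)^{1/2}\Big(\int f^2\Big)^{3/2},$$
with equality for hyperbolic secants. Under the constraint, the right side is largest when $\int f'^2=\kappa/2$, and it then equals $3/(4\kappa)$. A multiple of $1/\cosh\kappa s$ attains this value. Since $\int\rho^2=1/\kappa$, the ratio is $3/4$.

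(c) Take a large integer $d$, put $\tau=d^{3/2}$, and let
$$\rho(s)=\Big(\frac{\sin(s/2\tau)}{s/2\tau}\Big)^2\;\frac1d\sum_{j=1}^d\cos(3^js).$$
The eigenvector moves quickly inside a space of dimension $2d$, which itself drifts slowly. The part of $S$ at positive frequencies is
$$S_+(\omega)=\frac1{2d}\sum_jS_0(\omega-3^j),\qquad S_0(\omega)=2\pi\tau(1-\tau|\omega|)_+.$$
The sums $3^i+3^j$ with $i\le j$ are at mutual distance at least $6$. So, with convolution taken in $d\omega/2\pi$, we have $S_+*S_+\le\pi\tau/d^2$.

Let $f_+$ and $e_+$ be the positive-frequency parts of $f$ and $e$. Then $f=2\Re f_+$ and $\int|e_+|^2=\frac12$. By Cauchy–Schwarz,
$$|\hat f_+*\hat f_+|^2\le(S_+*S_+)\,(|\hat e_+|^2*|\hat e_+|^2).$$
Integrating gives $\int|f_+|^4\le\pi\tau/4d^2$. Hence $W\le4\pi\tau/d^2$, which tends to $0$ as $d\to\infty$.

On the other hand, the support of $S$ has length $4d/\tau$. Therefore
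$$\int_\omega\log(1+\gamma S)\le\int_\omega\sqrt{\gamma S}\le\sqrt{2\gamma d/\pi\tau}\to0.$$
It follows that $\Phi(\gamma/(1+\gamma))\to h(\gamma)$, and so $c_*\to1$. $\square$

## V. The spectrum of the tapered Gram matrix

We turn to Theorems 1 and 2. In this section and the next, the horizon $L$ is fixed, and functions of time are defined on $[0,L]$. In particular $\Gamma(s,s')=u(s)^T(1+A_1)^{-1}u(s')$. For $q:[0,L]\to[0,1]$, put
$$m[q](s)=1-u(s)^T(1+A_q)^{-1}u(s),\qquad \mathcal Tq=\frac{\gamma m[q]}{1+\gamma m[q]}.$$
The map $\mathcal T$ is increasing. Its iterates from $q=1$ decrease to a continuous solution of
$$p=\mathcal Tp, \tag{13}$$
which dominates every $q$ satisfying $q\le\mathcal Tq$.

Let $\Lambda_L$ be the norm of the kernel $\rho(s-s')^2$ on $L^2[0,L]$. It increases to $\int\rho^2$ as $L\to\infty$. We assume $\gamma^2\Lambda_L\ne1$, which leaves two cases.

- *Subcritical case,* $\gamma^2\Lambda_L<1$. Since $p\le\gamma^2\rho^2*p$, we have $p=0$.
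- *Supercritical case,* $\gamma^2\Lambda_L>1$. The Perron eigenfunction $f$ of the kernel is continuous and strictly positive, because $\rho^2>0$ near $0$. For small $\delta$ we have $\mathcal T(\delta f)=\delta\gamma^2\Lambda_Lf+O(\delta^2)\ge\delta f$. So $p>0$ on $[0,L]$.

Set $m=m[p]$, $\sigma=1-p$ and $\Sigma=(1+A_p)^{-1}$. Then
$$\sigma^{-1}+\gamma u^T\Sigma u=1+\gamma,\qquad \Sigma^{-1}+A_\sigma=1+A_1,\qquad p=\gamma\sigma m. \tag{14}$$
Put $K=(1+\gamma)-\gamma H$ and $\Psi(\varphi)=b\sum_t\varphi_tr_tu_t^T(1+A_1)^{-1}$. With $\Psi=\Psi(\varphi)$, one has
$$-\varphi^TK\varphi=2b\sum_t\varphi_t\,r_t\cdot\Psi u_t-\mathrm{Tr}\,\Psi(1+A_1)\Psi^T-(1+\gamma)|\varphi|^2. \tag{15}$$
Let $R$ be the matrix with columns $r_1,\dots,r_T$. Its signal part has Hilbert–Schmidt norm of order $\sqrt N$. Hence $b\|R\|$ has bounded moments and is below a constant with probability tending to one.

We shall use only countably many limits in probability. They are Lemma 1 and laws of large numbers, for countable dense sets of parameters, together with (20) below. We pass to a subsequence on which they all hold almost surely, and argue for a fixed realisation. Every subsequence contains such a further subsequence, so the conclusions hold in probability.

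Take any sequence of vectors $\varphi$ with $|\varphi|^2=O(N)$, allowed to depend on all the randomness. Along a subsequence, the following limits exist:
$$\frac1N\sum_t\varphi_t^2f_t\to\int f\,d\nu,\qquad \frac1N\sum_t\varphi_t\phi_tf_t\to\int f\chi,$$
$$\frac1N\Psi^T\Psi\to P,\qquad \frac1N\mathrm{Tr}\,(VY)^T\Psi\to\mathrm{Tr}\,Y^TQ.$$
Here $f$ is any continuous function, and $Y$ is any finite matrix in a fixed orthonormal basis of $\mathcal H$. By Cauchy–Schwarz, $\chi\in L^2$ and $Q$ is Hilbert–Schmidt.

The compact sets $u([0,L])$ and $(1+A_1)^{-1}u([0,L])$ are uniformly close to the span of finitely many basis vectors. By (6), the convergence to $P$ therefore holds in trace norm. The same truncation, with chi-square concentration and a union bound over $t$, gives
$$\max_{0\le t\le T}\big|\beta_t\cdot\Psi u_t/N-u_t^TQu_t\big|\to0. \tag{16}$$

**Lemma 2.** *Along such a subsequence the following hold.*

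*(i) $\liminf\varphi^TK\varphi/N\ge0$. If equality holds, then for some real $\alpha$,*
$$\chi=\alpha p,\qquad d\nu=\alpha^2p\,ds,\qquad Q=\alpha A_p\Sigma,\qquad P=\alpha^2A_p\Sigma.$$

*(ii) If $\zeta\in\mathbb R^T$ is a standard Gaussian vector independent of the model, on which $\varphi$ may depend, then $\limsup\,(2\zeta\cdot\varphi-\varphi^TK\varphi)/N\le\int\sigma$.*

*Proof.* We may assume that $2bN^{-1}\sum_t\varphi_t\varepsilon_t\cdot\Psi u_t$ has a limit $\mathcal N$. Let $\sigma'>0$ be continuous, and let $\Sigma'$ be positive and invertible with $\Sigma'-1$ compact. Apply Lemma 1 to these parameters, with $\xi_t=f_t\phi_t$ and $\Xi=VY$. Letting $f\to\chi/\sigma'$ and $Y\to Q\Sigma'^{-1}$, we get
$$\mathcal N\le\Omega(\sigma',\Sigma'):=\int\frac{d\nu-\chi^2ds}{\sigma'}+\mathrm{Tr}\,PA_{\sigma'}+\mathrm{Tr}\,A_\nu\Sigma'+\mathrm{Tr}\,(P-Q^TQ)\Sigma'^{-1}. \tag{17}$$
By (16), the signal part of the first sum in (15), divided by $N$, tends to $2\,\mathrm{Tr}\,A_\chi Q$. Using (14) and completing the square,
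$$\lim\frac{\varphi^TK\varphi}N=\big[\Omega(\sigma,\Sigma)-\mathcal N\big]+\big\|(Q-A_\chi\Sigma)\Sigma^{-1/2}\big\|_2^2+\mathcal R(\chi), \tag{18}$$
where $\mathcal R(\chi)=\int\chi^2/\sigma-\mathrm{Tr}\,A_\chi\Sigma A_\chi$.

We claim that $\mathcal R\ge0$, with equality only at multiples of $p$. In the subcritical case this follows from $\mathcal R(\chi)\ge(1-\gamma^2\Lambda_L)\int\chi^2$.

In the supercritical case, first let $\chi=vp$ with $v$ continuous. Let $\mathcal C$ be the positive operator with kernel $\gamma\sqrt{p(s)p(s')}\,\rho(s-s')$. Denote its eigenvalues by $l_i$, and the matrix elements of multiplication by $v$ in a complete eigenbasis by $v_{ij}$. Since $p/\sigma=\gamma m$,
$$\mathcal R(\chi)=\mathrm{Tr}\,v^2\frac{\mathcal C^2}{1+\mathcal C}-\mathrm{Tr}\,v\,\mathcal C\,v\frac{\mathcal C}{1+\mathcal C}=\frac12\sum_{ij}\frac{v_{ij}^2\,(l_i-l_j)^2}{(1+l_i)(1+l_j)}\ge0.$$
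By density, $\mathcal R\ge0$ on all of $L^2$. A zero of $\mathcal R$ solves an integral equation with continuous kernel, so it is continuous, and the formula shows that $v$ commutes with $\mathcal C$. This means $(v(s)-v(s'))\rho(s-s')=0$, so $v$ is constant. The claim follows.

All three terms of (18) are thus nonnegative. If they vanish, then $\chi=\alpha p$ and $Q=\alpha A_p\Sigma$. Moreover, by (17), the pair $(\sigma,\Sigma)$ minimises $\Omega$. The first-order conditions are
$$d\nu=(\chi^2+\gamma\sigma^2u^TPu)\,ds,\qquad P=Q^TQ+\Sigma A_\nu\Sigma.$$
So $\nu$ has a continuous density. Let $\mathcal B$ be the operator with the nonnegative kernel $\gamma^2\sigma(s)^2(u(s)^T\Sigma u(s'))^2$. Then
$$\nu-\mathcal B\nu=\alpha^2\big(p^2+\gamma\sigma^2|A_p\Sigma u|^2\big)=\alpha^2(p-\mathcal Bp).$$
The last step uses $A_p^2\Sigma^2+A_p\Sigma^2=A_p\Sigma$ and $p^2+\gamma\sigma^2m=p$.

In the subcritical case $\|\mathcal B\|<1$. In the supercritical case the same identities show $\mathcal Bp<p$, so $\mathcal B$ is a strict contraction for the norm $\max|\cdot|/p$. In both cases $\nu=\alpha^2p$, and then $P=\alpha^2A_p\Sigma$. This proves (i).

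For (ii), use $\xi_t=f_t\phi_t+\zeta_t$ in Lemma 1. Inequality (17) becomes
$$\mathcal N+\limsup2\zeta\cdot\varphi/N\le\Omega(\sigma,\Sigma)+\int\sigma,$$
and (18) gives the result. $\square$

Apply part (i) to vectors with $|\varphi|^2=N$, for which $\nu\ne0$. In the subcritical case, the least eigenvalue of $K$ stays bounded away from zero. In the supercritical case it is at least $-o(1)$, and the *second* least eigenvalue stays bounded away from zero. Indeed, if $\varphi\perp\phi$ then $\int\chi=0$, so equality in (i) would force $\alpha=0$ and $\nu=0$.

## VI. The top eigenvector and the conditional law of the factor

It remains to show that $K$ has a nearly null vector in the supercritical case, and that this vector describes the conditional law of $\phi$. Both facts come from one identity.

Write $\langle\cdot\rangle$ for expectation given $r_1,\dots,r_T$, and put $M=\langle\phi\phi^T\rangle/N$. Given $\phi$, the model is linear and Gaussian in $\beta$. Hence
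$$\mathbb E[\beta_t\mid\phi,R]=\Psi(\phi)u_t+\Big(b\sum_{t'}\phi_{t'}r_{t'}u_{t'}^T\Big)\Delta u_t, \tag{19}$$
where
$$\Delta=\Big(1+b^2\sum_t\phi_t^2u_tu_t^T\Big)^{-1}-(1+A_1)^{-1}.$$
We have $\|\Delta\|\le1$, and $\|\Delta\|\to0$ in probability by the law of large numbers.

Given $\beta$ and $R$, the $\phi_t$ are independent Gaussians with variance $(1+b^2|\beta_t|^2)^{-1}$ and mean $b\,r_t\cdot\beta_t/(1+b^2|\beta_t|^2)$. The vector with entries
$$y_t=(1+b^2|\beta_t|^2)\phi_t-b\,r_t\cdot\beta_t$$
therefore satisfies $\langle y\phi^T\rangle=1$ exactly.

By (19), $\mathbb E[y\mid\phi,R]$ equals $K\phi$ up to two errors. Replacing $b^2|\beta_t|^2$ with $\gamma$ gives an error of mean square norm $O(1)$. By the dual form of (6), the term containing $\Delta$ has norm at most $b^2\|R\|^2\|\Delta\|\,|\phi|$, so its mean square norm is $o(N)$. Cauchy–Schwarz now gives
$$\mathbb E\,\big\|KM-N^{-1}\mathbf 1\big\|_1\to0, \tag{20}$$
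where $\mathbf 1$ is the $T\times T$ identity matrix.

Consider the supercritical case, and suppose that $K\ge\eta>0$ along a subsequence. Then (20) gives $N^{-1}\mathrm{Tr}\,K^{-1}=\mathrm{Tr}\,M+o(1)\to L$. Taking $\varphi=K^{-1}\zeta$ in Lemma 2(ii), we obtain
$$L=\lim\frac{\zeta^TK^{-1}\zeta}N\le\int\sigma<L,$$
which is absurd. So the least eigenvalue of $K$ tends to zero. Equivalently, the top eigenvalue of $H$ tends to $1+1/\gamma$.

Normalise the top eigenvector by $|\hat\phi|^2=N\int p$. Lemma 2(i) applies to it with $\alpha=\pm1$. Since $b\hat\beta=\Psi(\hat\phi)u_0$ and $u_0^TA_p\Sigma u_0=m(0)>0$, equation (16) gives
$$\frac{(\hat\beta\cdot\beta_0)^2}{|\hat\beta|^2\,|\beta_0|^2}\to m(0)\quad\text{in probability}. \tag{21}$$

Next, (20) implies $\|KM\|_2\to0$. Because of the gap above the least eigenvalue of $K$, the symmetric matrix $M$ is within $o_P(1)$ of a multiple of $\hat\phi\hat\phi^T$ in Hilbert–Schmidt norm. To identify the multiple, note that $(\hat\phi\cdot\phi)^2/(N|\hat\phi|^2)\to\int p$ in probability. This ratio is at most $|\phi|^2/N$, so it converges in mean, and its conditional expectation has the same limit. Hence
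$$\|M-\hat\phi\hat\phi^T/N\|_2\to0.$$
In the subcritical case the same argument gives $\|M\|_2\to0$.

By (19), the matrix with columns $\langle\phi_t\beta_t\rangle/N$ is within $o_P(1)$ of $bR\,(\Gamma\circ M)$ in Hilbert–Schmidt norm, where $\circ$ is the entrywise product. Since $|\Gamma|\le1$, we may substitute the limit of $M$. In the supercritical case the columns become $\hat\phi_t\Psi(\hat\phi)u_t/N$, and their squared norms sum in the limit to $\int u^TPu\,d\nu$. In both cases,
$$\frac1{N^2}\sum_{t=1}^T\mathbb E\,|\langle\phi_t\beta_t\rangle|^2\to\int_0^Lp\,m\,ds, \tag{22}$$
with uniform integrability supplied by Jensen's inequality.

## VII. From a finite horizon to the whole past

For a random vector $U$ and an independent standard Gaussian vector $Z$, let $D(U)$ be the relative entropy of $U+Z$ with respect to $Z$. Let $D_n$ be this quantity for $(r_1,\dots,r_n)$, and put $F(\gamma)=\max\Phi$. We bound the overlap by the growth rate of $D_n$, and this rate by $F$. The idea that a causal error is read off from an information rate goes back to Duncan [14].

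**Overlap and entropy rate.** Let $c_{N,j}$ be the best overlap obtainable from $r_1,\dots,r_j$, and let $\psi$ attain it. With $x=\gamma c_{N,j}$, we have $\mathbb E(\psi\cdot r_0)^2=1+x$. Use $\mathcal N(0,1+x\psi\psi^T)$ as a forecast for $r_0$. Its expected log-likelihood ratio against $\mathcal N(0,1)$ is $h(x)/2$.

By Gibbs' inequality, the true conditional law does at least as well. The chain rule and stationarity then give $D_{j+1}-D_j\ge h(\gamma c_{N,j})/2$. By martingale convergence, $c_{N,j}\to c_N$ as $j\to\infty$. So for each $N$,
$$h(\gamma c_N)\le\liminf_{n\to\infty}2D_n/n. \tag{23}$$

**Cutting the record into blocks.** For any coupling of $U$ and $U'$,
$$D(U)\le D(U')+\big(\mathbb E|U|^2\;\mathbb E|U-U'|^2\big)^{1/2}. \tag{24}$$
This is a form of the Wasserstein continuity of entropy [15], and it has a short proof. The log-likelihood ratio $\ell$ of $U+Z$ against $Z$ is convex, with $\nabla\ell(U+Z)=\mathbb E[U\mid U+Z]$. Therefore
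$$D(U')\ge\mathbb E\,\ell(U'+Z)\ge D(U)+\mathbb E\,\nabla\ell(U+Z)\cdot(U'-U),$$
and Cauchy–Schwarz gives (24).

For $s\in(jL,(j+1)L]$, define $\beta'(s)$ by resampling the white noises outside that interval, independently for each $j$. The blocks of $\beta'$ are independent, and each has the law of a block of $\beta$. The average of $\mathbb E|\beta_t-\beta_t'|^2/N$ over a block converges, as $N\to\infty$, to
$$\eta_L^2=\frac2L\int_0^L\int_{x\notin[0,L]}u_0(x-s)^2\,dx\,ds.$$
This tends to zero as $L\to\infty$. Apply (24) to $n$ blocks, divide by $nT$ and let $n\to\infty$. With (23), we obtain
$$h(\gamma c_N)\le2D_T/T+2\gamma\eta_L+o(1). \tag{25}$$

**The entropy of one block.** The I-MMSE relation [16] states that $2\,\frac{d}{d\gamma}D(\sqrt\gamma\,U)=\mathbb E\,|\mathbb E[U\mid\sqrt\gamma\,U+Z]|^2$ whenever $U$ has a finite second moment. Thus $\frac d{d\gamma}(2D_T/T)$ is at most $1$. By (22), it tends to $L^{-1}\int pm$ for all but one value of $\gamma$.

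Put $\bar m(x)=\int_\omega\gamma xS^2/(1+\gamma xS)$. Then
$$\Phi'(x)=\gamma\bar m(x)-\frac x{1-x}.$$
The ratio $\Phi'(x)/x$ decreases strictly from $\gamma^2\int\rho^2-1$ to $-\infty$. So $\Phi$ has a unique maximiser $x_*$, and $F>0$ exactly when $\gamma^2\int\rho^2>1$. The envelope theorem gives $F'(\gamma)=x_*\bar m(x_*)$. Also $F<h(\gamma)$, because $h(y)<y$ for $y>0$, so $c_*<1$.

The operator $\int_{\mathbb R}uu^Tds$ is the Fourier multiplier $S$. With $\bar p=\max p$, it follows that $A_p\le\gamma\bar pS$, and hence $m\le\bar m(\bar p)$. Equation (13), at a point where $p=\bar p$, now gives $\Phi'(\bar p)\ge0$. Therefore $\bar p\le x_*$ and $pm\le F'(\gamma)$.

Integrating in $\gamma$ yields $\limsup_N2D_T/T\le F$. Inserting this into (25) and letting $L\to\infty$,
$$\limsup_{N\to\infty}c_N\le c_*. \tag{26}$$

**The overlap at the end point.** We finally show that the limit in (21), now written $m_L(0)$, reaches $c_*$. For $\ell\le L$, let $F_\ell$ be the supremum over $q:[0,\ell]\to[0,1]$ of
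$$\mathcal F(q)=\int\big[q+\log(1-q)\big]\,ds+\mathrm{Tr}\,h(A_q).$$
The first term is concave and weakly upper semicontinuous. The second is weakly continuous and convex, with gradient $\gamma m[q]$. So a maximiser $q$ exists.

For $y\ge0$, the function $x+\log(1-x)+yx$ has maximum $h(y)$, attained only at $x=y/(1+y)$. By convexity of the second term, $\mathcal F(\mathcal Tq)>\mathcal F(q)$ unless $q=\mathcal Tq$. So $q$ is a fixed point on $[0,\ell]$. Extended by zero, it satisfies $q\le\mathcal Tq$ on $[0,L]$. Hence $q\le p$ and $m[q]\le m_L$.

By translation invariance, $\mathcal F(q1_{[\delta,\ell]})\le F_{\ell-\delta}$. Using convexity once more,
$$F_\ell-F_{\ell-\delta}\le\int_0^\delta\big[q+\log(1-q)+\gamma m[q]\,q\big]\,ds\le\int_0^\delta h(\gamma m_L)\,ds.$$
Sum this over $L/\delta$ steps and let $\delta\to0$. The result is $F_L\le L\,h(\gamma m_L(0))$.

Now test $F_L$ with the constant function $q=x_*$. The Kac–Murdock–Szegő theorem [17] states that $L^{-1}\mathrm{Tr}\,\vartheta(\rho_L)\to\int_\omega\vartheta(S)$ whenever $\vartheta(y)/y$ is continuous on $[0,\max S]$. Taking $\vartheta(y)=h(\gamma x_*y)$ gives $\liminf F_L/L\ge\Phi(x_*)=F$. Therefore
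$$\liminf_{L\to\infty}m_L(0)\ge c_*. \tag{27}$$

If $c_*=0$, then (26) already proves Theorem 1. If $c_*>0$, every large $L$ is supercritical, and (21) gives $m_L(0)\le\liminf_Nc_N$. Together with (26) and (27), this proves Theorems 1 and 2. $\square$

These results concern a factor of fixed strength. They do not cover the regime $\gamma\propto N$ that [1] associates with the market mode. Nor do they give the best overlap of a window above its own threshold. Both questions remain open here, as does the case where $\rho$ must be learned from the returns.
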